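\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\lam}{\lambda}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf Worst-case false discovery rates for the mFDR-tuned lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breheny's marginal false discovery rate (mFDR) estimate offers a simple way to tune the lasso: use the smallest penalty at which the estimate is below a level $q$. We study the true false discovery rate of this rule in the normal linear model, when the noise features are independent standard normal variables and the other features are fixed and linearly independent. Even in this favorable setting, the rate is not bounded by any constant multiple of $q$. Over designs whose signal-to-noise ratio stays bounded as $n\to\infty$ with $p$ fixed, the worst case as $p\to\infty$ is $q\{(2/\sqrt\pi)\sqrt{\log(1/q)}+O(1)\}$. With no restriction on $n$, $p$ or the signal, the rate is at most $2q\{1+\log(1/(2q))\}$ for $q\le1/2$, and an example reaches $\{1-o(1)\}q\log(1/q)$ as $q\to0$. Both lower bounds use strong signals and nearly collinear features. For fixed $p$ and bounded signal-to-noise ratio, the rule is asymptotically valid whenever the smallest eigenvalue of the Gram matrix of the non-noise features diverges.
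\end{abstract}

\section{Introduction}

The lasso \citep{Tibshirani1996} produces a whole path of models, and an analyst who wants a reliable list of features must decide where on that path to stop. \citet{Breheny2019} proposed an estimate of the fraction of selected features that are pure noise, the marginal false discovery rate, and suggested stopping at the smallest penalty for which this estimate is below a level $q$. The calculation costs nothing once the path has been fitted, and it performs well in simulations. Here we ask, ``How large can the false discovery rate of the reported model be?''

Two lines of earlier work bear on this question. The first concerns a penalty chosen in advance. \citet{Breheny2019} and \citet{Miller2019} justify the estimate when $p$ is fixed, the noise features are asymptotically uncorrelated and the lasso is $\sqrt n$-consistent. Their evidence for the tuning rule comes from simulation. \citet{Drysdale2019} also calibrate the penalty to an expected number of false positives. It is known that shrinkage adds to the noise and so produces false discoveries \citep{SuBC2017}, and that for sparse signals and independent Gaussian designs, features are unlikely to leave the early part of the path \citep{Su2018b}. These results do not cover a search along the path of a general design.

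The second line concerns the procedure of \citet{BH1995}, to which the rule reduces for orthonormal features and known variance. If the null $p$-values are independent and the others are chosen by an adversary, its worst-case false discovery rate is asymptotically $q\log(1/q)$ \citep{Dwork2021,Su2018a}. \citet{Dobriban2026} showed that it can exceed $q$ for correlated two-sided Gaussian tests, and \citet{Lei2026} showed that the worst case for such tests in one-factor models is asymptotically $q\sqrt{\log(1/q)}/(2\sqrt\pi)$. All of these examples put dependence between null and non-null statistics into the model. In this paper each noise feature is independent of the outcome and of every other feature, so any inflation is created by the lasso itself.

We find three kinds of behavior for standard normal noise features. When $p$ is fixed, the signal-to-noise ratio is bounded and the non-noise features are not extremely collinear, the rule is asymptotically valid (Theorem~\ref{Thm:valid}). When the collinearity condition is removed, the worst case for large $p$ is $(2/\sqrt\pi)q\sqrt{\log(1/q)}+O(q)$ (Theorem~\ref{Thm:sqrt}). When all three conditions are removed, it is of order $q\log(1/q)$, with an upper bound that holds for every $n$ and $p$ (Theorem~\ref{Thm:log}). Thus independence of the noise features cannot by itself justify the rule, even up to a constant factor, although it does limit the damage to a logarithm.

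\section{Tuning by marginal false discovery rates}

We work with the model $y=X\beta+\varepsilon$, $\varepsilon\sim N(0,\sigma^2I_n)$, without an intercept. The $p$ features are divided into sets $\cA$ and $\cN$. The columns of $X_\cA$ are nonrandom and linearly independent, with $\norm{x_k}^2=n$. The $m=|\cN|$ \emph{noise features} have $\beta_j=0$ and $x_j\sim N(0,I_n)$, independently of each other and of $\varepsilon$. A \emph{design} is a choice of $(n,X_\cA,m,\beta,\sigma)$ with $\sigma>0$. These assumptions apply throughout.

The lasso estimate $\hat\beta(\lam)$ minimizes $\frac1{2n}\norm{y-X\beta}^2+\lam\norm\beta_1$. Let $\cS$ be its support and $r$ its residual. Almost surely the columns are in general position, so the solution is unique, continuous and piecewise linear in $\lam$ \citep{Tibshirani2013}. Writing $G(t)=2\Phi(-t)$, Breheny's estimate is
\begin{equation}\label{eq:est}
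\widehat{\mFDR}(\lam)=\frac{p\,G(\sqrt n\lam/\hat\sigma)}{|\cS|},\qquad \hat\sigma^2=\frac{\norm r^2}{n-|\cS|}.
\end{equation}
Fix $q\in(0,1)$. We call $\lam$, and the model selected there, \emph{admissible} if $\lam$ is not a knot, $0<|\cS|<n$ and $\widehat{\mFDR}(\lam)<q$. The rule reports $\Sh$, the last admissible model met as $\lam$ decreases, or the empty set if there is none. Its error rate is
\[
\mFDR=\Ex\,\frac{|\Sh\cap\cN|}{\max(|\Sh|,1)}.
\]
The word ``marginal'' indicates that only noise features count as false discoveries. It does not refer to a ratio of expectations.

\subsection{Orthonormal case}

For comparison, suppose that $X'X=nI$ and that $\sigma$ is used in place of $\hat\sigma$. The lasso then thresholds independent $z$-statistics, and the rule is the Benjamini--Hochberg procedure, with error rate $qm/p$. Two properties of the path lie behind this. A noise feature that has entered never leaves, and its entry has no effect on which other features are selected. Section~\ref{Sec:bounded} shows what happens when the first property fails, and Section~\ref{Sec:all} when the second does.

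\subsection{Noise features in the general case}

Define the scaled residual and the corresponding threshold by
\[
u(\lam)=\frac{r(\lam)}{n\lam},\qquad t(\lam)=\frac1{\norm{u(\lam)}}\ \ge\ \frac{\sqrt n\lam}{\hat\sigma}.
\]
The Karush--Kuhn--Tucker (KKT) conditions require $|x_j'u|\le1$ for all $j$. A new feature $g$, if added to the design, would be selected exactly when $|g'u(\lam)|>1$. For standard normal $g$ this has probability $G(t(\lam))$. The next lemma describes how $g'u(\lam)$ can vary along the path. All proofs are in the Appendix.

\begin{lemma}\label{Lem:path}
Fix $X$ and $y\ne0$. If $\lam_1>\lam_2$ and $u_i=u(\lam_i)$, then
\begin{equation}\label{eq:angle}
u_1'u_2\ge\norm{u_1}^2,\qquad\text{or equivalently}\qquad\norm{u_2-u_1}^2\le\norm{u_2}^2-\norm{u_1}^2 .
\end{equation}
In particular $t(\lam)$ is nondecreasing. For $g\sim N(0,I_n)$,
\begin{equation}\label{eq:ever}
\Pr\Big\{\sup_{\lam'\ge\lam}|g'u(\lam')|>1\Big\}\le2G(t(\lam)).
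\end{equation}
\end{lemma}

Inequality \eqref{eq:angle} follows from the projection geometry used in lasso screening rules \citep{Wang2015}. Its meaning here is that the score of a noise feature is no more erratic than a Brownian motion at time $\norm u^2$. Equality holds when the increments of $u$ are orthogonal.

\section{Bounded signal-to-noise ratio}\label{Sec:bounded}

We first let $n\to\infty$ with $p$ fixed, as in \citet{Breheny2019}. The design may change with $n$, but the signal-to-noise ratio $\norm{X\beta}^2/(n\sigma^2)$ stays bounded.

\subsection{Theory}

Let $\cS^0_\cA$, $r^0$, $u^0$ and $t^0$ refer to the lasso fitted to $X_\cA$ alone. Define the \emph{decoupled path}
\[
\cS^0(\lam)=\cS^0_\cA(\lam)\cup\{j\in\cN:|x_j'u^0(\lam)|>1\}.
\]
On this path, a value $\lam$ other than a knot is admissible if $pG(t^0(\lam))<q|\cS^0(\lam)|$. Let $\Sh^0$ be its last admissible model, or the empty set if there is none. Given $y$, the noise features enter and leave the decoupled path independently.

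\begin{lemma}\label{Lem:decouple}
Along any sequence of designs with $n\to\infty$, fixed $p$ and bounded signal-to-noise ratio, $\Pr(\Sh\ne\Sh^0)\to0$.
\end{lemma}

This lemma places no condition on the collinearity of $X_\cA$. A mild condition is enough to keep noise features from leaving the path.

\begin{theorem}\label{Thm:valid}
In the setting of Lemma~\ref{Lem:decouple}, suppose that the smallest eigenvalue of $X_\cA'X_\cA$ tends to infinity. Then $\limsup_n\mFDR\le q$.
\end{theorem}

To describe what happens without this condition, let
\[
F_p(q)=\sup_{h<\infty}\ \limsup_{n\to\infty}\ \sup\mFDR,
\]
where the inner supremum is over designs with $n$ observations, $p$ features and signal-to-noise ratio at most $h$.

\begin{theorem}\label{Thm:sqrt}
Define $t_+$ and $t_-$ by $G(t_+)=q/p$ and $G(t_-)=\min(q,1/p)$. For every $p$ and $q$,
\begin{equation}\label{eq:upper}
F_p(q)\le q\left\{\frac{t_+^2+2}{t_+t_-}\cdot\frac2{\sqrt\pi}\sqrt{\log(1/q)}+8\right\},
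\end{equation}
and $(t_+^2+2)/(t_+t_-)\to1$ as $p\to\infty$. Conversely, as $q\to0$,
\begin{equation}\label{eq:lower}
\liminf_{p\to\infty}F_p(q)\ge q\left\{\frac2{\sqrt\pi}\sqrt{\log(1/q)}-o(1)\right\}.
\end{equation}
In addition, $\liminf_{p\to\infty}F_p(0.1)>0.107$, using only designs with $|\cA|=2$.
\end{theorem}

For large $p$, then, the worst-case inflation factor is $(2/\sqrt\pi)\sqrt{\log(1/q)}$ up to an additive constant. The leading term is four times the one found by \citet{Lei2026} for two-sided tests with a common factor.

\subsection{Example}\label{Sec:ex1}

The lower bound comes from a design that makes \eqref{eq:angle} nearly an equality. Fix an integer $K\ge1$ and take $p>K+3$. Define $t_k$ and $w_k>0$ by
\[
pG(t_k)=q(k+3/2),\qquad w_1^2+\dots+w_k^2=t_k^{-2},\qquad k=1,\dots,K+1 .
\]
Let $e_0,\dots,e_K$ be orthonormal, let $\sigma=1$ and $\cA=\{0,\dots,K\}$, and let $M$ be a large constant. Put
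\begin{equation}\label{eq:ex1}
\begin{gathered}
x_0=\sqrt n\,e_0,\qquad x_k=\sqrt n\,(e_0\cos\theta_k+e_k\sin\theta_k),\qquad \theta_k=2\arctan(\sqrt n\,w_k),\\
X\beta=\sqrt n\Big(e_0+\sum_{k=1}^Kw_kM^{K+1-k}e_k\Big).
\end{gathered}
\end{equation}
The signal-to-noise ratio does not depend on $n$. Each $x_k$ stays within a bounded distance of $-x_0$, so the condition of Theorem~\ref{Thm:valid} just fails.

The features of $\cA$ enter in order, and $u^0$ is close to $w_1e_1+\dots+w_ke_k$ when feature $k$ enters. At these knots the score of each noise feature is therefore close to a Gaussian random walk. The $t_k$ are chosen so that, once feature 1 has entered, the non-noise features are never quite numerous enough to be admissible. A single noise feature present at the $k$th knot makes up the difference.

If that feature stayed in the model, the rule would go on to a later and larger model, in which the error would be diluted. Here it may leave and not return, and the rule then reports the last small model that contained it. A walk that has just crossed a boundary stays below it for a further time $s$ with probability of order $s^{-1/2}$. Summing over a time range of order $\log(1/q)$ gives the square root in \eqref{eq:lower}.

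\section{Unrestricted designs}\label{Sec:all}

\subsection{Theory}

Without Lemma~\ref{Lem:decouple}, a noise feature may change which other features are selected. A guarantee is still available, and it covers $p>n$ and any choice among the admissible values of $\lam$.

\begin{theorem}\label{Thm:log}
For every design and every $q\le1/2$,
\begin{equation}\label{eq:finite}
\mFDR\le\Ex\max_{\lam\ \mathrm{admissible}}\frac{|\cS(\lam)\cap\cN|}{|\cS(\lam)|}\le2q\Big(1+\log\frac1{2q}\Big),
\end{equation}
where an empty maximum is zero. Conversely, the supremum of $\mFDR$ over all designs is at least $\{1-o(1)\}\,q\log(1/q)$ as $q\to0$.
\end{theorem}

The upper bound combines \eqref{eq:ever} with the argument of \citet{Dwork2021} and \citet{Su2018a}. For the lower bound, we show that a fixed design can play the part of their adversary, who looks at the most significant null and supplies just enough true discoveries to have it rejected.

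\subsection{Example}\label{Sec:ex2}

Let $e_0,\dots,e_K,f$ be orthonormal and let $\delta=1/n$. The set $\cA$ consists of
\begin{equation}\label{eq:ex2}
\begin{gathered}
x_0=\sqrt n\,e_0,\qquad x_*=\sqrt n\,(-e_0\cos\delta+f\sin\delta),\\
x_k=\sqrt n\,(e_0\cos\delta+e_k\sin\delta),\qquad k=1,\dots,K,
\end{gathered}
\end{equation}
and we take $X\beta=n^{1/4}e_0+\sqrt n\,f$ and $\sigma=n^{-2}$. Only $x_0$ and $x_*$ have nonzero coefficients. The lasso does not select $x_*$ in the relevant range of $\lam$, so the residual is close to $\sqrt nf$. The features $x_1,\dots,x_K$ are near copies of $x_0$, and they stay out of the model until a noise feature enters.

The entry of that feature disturbs the residual slightly, and about half of the copies join the model almost at once. As its coefficient grows, they leave one at a time until at most one remains. The denominator of \eqref{eq:est} thus rises briefly after the first false discovery. The rule stops during the decline, at a model that contains this false discovery and is barely large enough to be admissible.

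\section{Discussion}

An mFDR estimate that is accurate at each fixed penalty need not give a valid tuning rule. With independent normal noise features, searching the path can inflate the error rate by a factor of order $\sqrt{\log(1/q)}$ in the regime of Section~\ref{Sec:bounded}, and of order $\log(1/q)$ in general. Neither order can be improved. We have found the leading constant in the first case. In the second we have only shown that it lies between 1 and 2.

These are worst-case statements. Like the long lasso paths of \citet{Mairal2012}, our examples rely on nearly collinear columns and widely separated scales. The second also needs a signal-to-noise ratio that grows with $n$, and its effect occurs in a window of $\lam$ that a coarse grid would miss. Neither example contradicts the results of \citet{Breheny2019} and \citet{Miller2019} for $\sqrt n$-consistent fits, and Theorem~\ref{Thm:valid} supports the rule for ordinary designs with fixed $p$. The examples show that a general proof of mFDR control must assume something about the \emph{non-noise} features or the signal.

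Rescaling the noise columns to have norm exactly $\sqrt n$ changes $Z_j$ in Lemma~\ref{Lem:approx} below by $O_P(n^{-1/2})$, an error that the lemma already allows. Theorems~\ref{Thm:valid} and~\ref{Thm:sqrt} and the lower bound in Theorem~\ref{Thm:log} therefore also hold after this standardization. Our proof of \eqref{eq:finite} uses exact normality.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three standard results. Of two centered Gaussian processes with equal variances, the one with larger covariances has the stochastically smaller supremum (Slepian). Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Sudakov--Fernique). For both, see \citet[Section 2.2]{Adler2007}. If $U_1,\dots,U_m$ are independent and uniform on $(0,1)$, then $\min_imU_{(i)}/i$ is uniform \citep{Simes1986}.

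Below, $B$ is a standard Brownian motion, $\phi$ is the normal density, and ``w.h.p.'' means with probability tending to one. It is convenient to rescale by $v_j=x_j/\sqrt n$, $b=\sqrt n\hat\beta$ and $\ell=\sqrt n\lam$. Then $b$ minimizes $\frac12\norm{y-Vb}^2+\ell\norm b_1$, and $u=r/(\sqrt n\ell)$.

Let $H$ be the projection onto the span of $X_\cA$, and let $R_\ell(z)$ be the residual from the lasso of $z$ on $V_\cA$. By the KKT conditions, $R_\ell(z)=\ell\,\Pi(z/\ell)$, where $\Pi$ is the projection onto $\{w:|v_k'w|\le1,\ k\in\cA\}$. Hence $R_\ell(z)$ has norm at most $\norm z$, is 1-Lipschitz in $z$, and is $(2\norm z/\ell_0)$-Lipschitz in $\ell\ge\ell_0$. Also $R_\ell(z)=(I-H)z+R_\ell(Hz)$, where the last term lies in the range of $H$.

\begin{proof}[Proof of Lemma~\ref{Lem:path}]
Write $\hat\beta_i=\hat\beta(\lam_i)$. The KKT conditions give $u_i'X\hat\beta_i=\norm{\hat\beta_i}_1\ge u_k'X\hat\beta_i$ for $i,k\in\{1,2\}$. Since $X(\hat\beta_2-\hat\beta_1)=n(\lam_1u_1-\lam_2u_2)$, it follows that
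\[
0\le(u_2-u_1)'(\lam_1u_1-\lam_2u_2)=(\lam_1-\lam_2)(u_2-u_1)'u_1-\lam_2\norm{u_2-u_1}^2 .
\]
This proves \eqref{eq:angle}. The process $g'u(\lam')$ therefore has the same variances as $B(\norm{u(\lam')}^2)$ and covariances at least as large. By Slepian's inequality and the reflection principle, its supremum over $\lam'\ge\lam$ exceeds 1 with probability at most $G(t(\lam))$. Adding the two signs gives \eqref{eq:ever}.
\end{proof}

\begin{lemma}\label{Lem:approx}
Let $p$ be fixed and $\norm y=O_P(\sqrt n)$. For $j\in\cN$ put $Z_j(\ell)=v_j'r^0(\ell)$, and let $z(\ell)=y-V_\cN b_\cN(\ell)$. Uniformly in $\ell>0$,
\begin{gather*}
Z_j(\ell)=O_P(1),\qquad b_j(\ell)=\soft\{Z_j(\ell)+O_P(n^{-1/2}),\,\ell\},\\
\norm{Hz(\ell)-Hy}=O_P(n^{-1/2}),\qquad\norm r^2=\norm{r^0}^2+O_P(1),
\end{gather*}
where $\soft(x,\ell)=\mathrm{sign}(x)(|x|-\ell)_+$. On $\ell\ge\ell_0>0$, the Lipschitz constant of $Z_j$ is $O_P(1)$ and that of $Hz$ is $O_P(n^{-1/2})$.
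\end{lemma}

\begin{proof}
The coefficients $b_\cA$ solve the lasso problem with response $z(\ell)$, so $r=R_\ell(z(\ell))$. The remaining KKT conditions say that $b_\cN=\soft\{T_\ell(b_\cN),\ell\}$, where
\begin{align*}
T_\ell(c)&=c+V_\cN'R_\ell(y-V_\cN c)\\
&=V_\cN'(I-H)y+\{I-V_\cN'(I-H)V_\cN\}c+(HV_\cN)'R_\ell(Hy-HV_\cN c).
\end{align*}
The first term on the last line is $O_P(1)$. Both $HV_\cN$ and the matrix in braces have norm $O_P(n^{-1/2})$. Thus $T_\ell(0)=Z(\ell)$ is $O_P(1)$, and $T_\ell$ is a contraction with constant $O_P(n^{-1/2})$. This gives $b_\cN=O_P(1)$ and the first three claims. For bounded $c$, the map $T_\ell(c)$ is $O_P(1)$-Lipschitz in $\ell\ge\ell_0$. The same then holds for $Z$ and for the fixed point $b_\cN$, which gives the Lipschitz claims. Finally, $r-r^0$ differs from $-V_\cN b_\cN$ by a vector of norm $O_P(n^{-1/2})$, so $\norm r^2=\norm{r^0}^2-2Z'b_\cN+O_P(1)$.
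\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:decouple}]
By scaling, take $\sigma=1$. We confine all disagreements between the two paths to small windows of three kinds.

\emph{Changes in the admissible size.} We have
\begin{equation}\label{eq:t0}
t^0(\ell)^{-2}=\frac{\norm{(I-H)y}^2}{n\ell^2}+\frac{\norm{\Pi(Hy/\ell)}^2}n .
\end{equation}
Here $\norm{(I-H)y}^2\sim\chi^2_{n-|\cA|}$ is independent of $Hy$, the ratio $\norm{Hy}^2/n$ is bounded w.h.p., and the second term is nonincreasing by Lemma~\ref{Lem:path}. So w.h.p.\ $t^0(\ell)/\ell$ lies between positive constants, as do the difference quotients of $t^0$ on any fixed compact subinterval of $(0,\infty)$. Let $\tau_k$ solve $pG(t^0(\tau_k))=qk$, for $k=1,\dots,p$. W.h.p.\ these points are separated by a constant and lie well inside a fixed compact interval $J\subset(0,\infty)$. By Lemma~\ref{Lem:approx}, $\ell/\hat\sigma=t^0(\ell)\{1+O_P(1/n)\}$. Hence w.h.p.\ the two paths agree on whether size $k$ is admissible, except in the window $\tau_k\pm n^{-7/8}$.

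Nothing below $J$ is admissible. By enlarging $J$, we can ensure with probability arbitrarily close to one that neither path selects a noise feature near or above its upper end. The paths then coincide there, so it is enough to study $J$.

\emph{Changes in $\cA$.} For each sign pattern, the KKT conditions for the lasso of $z$ on $V_\cA$ are linear inequalities in $(Hz,\ell)$. The support is therefore determined by the signs of a bounded number of nonrandom linear forms. After normalization these are $c_i'z$ and $a_i'z-\ell$, where $c_i$ and $a_i$ are nonzero vectors in the range of $H$ and the $a_i$ are distinct. The decoupled path changes its $\cA$-part only at the points $\ell_i=a_i'y$.

Let $w$ be any of the vectors $c_i$, $a_i$ or $a_i-a_k$ with $i\neq k$. As $w'y/\norm w$ is normal with variance one, w.h.p.\ $|w'y|>n^{-1/32}\norm w$. By Lemma~\ref{Lem:approx}, $w'z(\ell)=w'y\{1+o_P(1)\}$ uniformly in $\ell$. So the forms $c_i'z(\ell)$ keep their signs, the functions $a_i'z(\ell)$ keep their order, and only those $i$ with $\ell_i$ in or near $J$ matter. For these, $\norm{a_i}=O(n^{1/32})$. Then $a_i'z(\ell)-\ell$ is strictly decreasing, and w.h.p.\ its root lies in the window $\ell_i\pm\delta_i$, where $\delta_i=n^{-15/32}\norm{a_i}=O(n^{-7/16})$. The roots have the same order as the $\ell_i$. The $\cA$-parts of the two paths therefore pass through the same sequence of sets.

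These windows w.h.p.\ avoid those around the $\tau_k$. Suppose first that $\norm{a_i}\le n^{-1/4}$. By \eqref{eq:t0}, an overlap confines $\norm{(I-H)y}^2/n$ to an interval of length $O(n^{-23/32})$ determined by $Hy$. This variable has density $O(\sqrt n)$, so the probability tends to zero. Now suppose that $\norm{a_i}>n^{-1/4}$. Replacing $Hy$ by its mean and $\norm{(I-H)y}^2$ by $n$ changes \eqref{eq:t0} by $O_P(n^{-1/2})$ on $J$, so $\tau_k$ is within $O_P(n^{-1/2})$ of a nonrandom point. Since $\ell_i$ is normal with standard deviation $\norm{a_i}$, and $\delta_i+n^{-1/2}=o(\norm{a_i})$, the probability again tends to zero.

\emph{Changes in $\cN$.} The decoupled path selects $j$ when one of the two functions $\pm Z_j(\ell)-\ell$ is positive. They are linear between the $\ell_i$, and so have a bounded number of roots. At any point determined by $y$ and the other noise features, $Z_j$ is conditionally normal with variance at least $\norm{(I-H)y}^2/n$. Hence w.h.p.\ both functions exceed $n^{-1/8}$ in absolute value at the ends of $J$ and at every point of $J$ that is an $\ell_i$, a $\tau_k$ or a root for another noise feature. By the Lipschitz bound, their roots in $J$ are w.h.p.\ at least $n^{-1/7}$ from these points and from each other. On a linear piece containing a root, the absolute slope is at least a constant times $n^{-1/8}$. On any other piece, the absolute value exceeds $n^{-1/8}$. The $O_P(n^{-1/2})$ error in Lemma~\ref{Lem:approx} can therefore affect the selection of $j$ only within $n^{-1/4}$ of a root.

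Outside the windows, the two paths have the same model and the same admissible sizes. Only the windows around the $\ell_i$ can overlap, and across each cluster of them the paths run through the same models while the admissible sizes stay fixed. In every other window just one thing varies, either the selection of one noise feature or the admissibility of one size, and it takes opposite values at the two ends. On either path, the last admissible model in such a window is the one at its lower end if that is admissible, and otherwise the one at its upper end if that is admissible. If neither is, there is none. Thus $\Sh=\Sh^0$.
\end{proof}

The upper bounds in Theorems~\ref{Thm:valid} and~\ref{Thm:sqrt} start from the same decomposition. Fix $j\in\cN$, condition on $y$ and the other noise features, and let $d(\ell)=|\cS^0(\ell)\cup\{j\}|$. Remove the knots of the decoupled path without $j$ from the set $\{\ell:pG(t^0(\ell))<q\,d(\ell)\}$. What remains is a union of open intervals, whose number is bounded in terms of $p$. On each of them $d$ is constant and $u^0$ is affine in $1/\ell$.

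List the endpoints as $\ell_1\ge\dots\ge\ell_I>0$, two for each interval, with $u^0(\infty)=0$. Let $d_i$ be the value of $d$ on the interval that contributes $\ell_i$, and put $t_i=t^0(\ell_i)$ and $W_i=x_j'u^0(\ell_i)$. Then $pG(t_i)\le qd_i$. If $j\in\Sh^0$, then $\Sh^0$ occurs in the last of these intervals on which $j$ is ever selected. By convexity of $|x_j'u^0|$ in $1/\ell$, this is the interval that contributes the last index $i$ with $|W_i|>1$. Therefore
\begin{equation}\label{eq:last}
\frac{1\{j\in\Sh^0\}}{\max(|\Sh^0|,1)}\le\sum_{i=1}^I\frac{1\{E_i\}}{d_i},\qquad E_i=\{|W_i|>1,\ |W_k|\le1\text{ for all }k>i\}.
\end{equation}
On the event $|\Sh^0|\le1/q$, the sum may be restricted to indices with $d_i\le1/q$.

\begin{proof}[Proof of Theorem~\ref{Thm:valid}]
The last term in \eqref{eq:last} has conditional mean $G(t_I)/d_I\le q/p$. Since $|x_k'u^0|\le1$ for $k\in\cA$, the eigenvalue condition gives $\sup_\ell\norm{Hu^0}\to0$. Hence $W_i=Z/\ell_i+o_P(1)$, where $Z=v_j'(I-H)y$. For $i<I$, the event $E_i$ forces $|Z|/\ell_I=1+o_P(1)$. Conditionally, $Z/\ell_I$ is a centered normal variable, and the probability that the absolute value of such a variable lies in $[1-\eta,1+\eta]$ is $O(\eta)$ whatever its variance. So $\Pr(\bigcup_{i<I}E_i)\to0$. Sum over $j$ and apply Lemma~\ref{Lem:decouple}.
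\end{proof}

\begin{lemma}\label{Lem:exit}
Let $u_1,\dots,u_I$ be nonzero vectors with $u_i'u_k\ge\norm{u_i}^2$ for $i<k$. Put $t_i=1/\norm{u_i}$ and $W_i=g'u_i$, where $g\sim N(0,I_n)$. Then
\[
\sum_{i=1}^I\Pr(W_k\le1\text{ for all }k>i\mid W_i>1)\le1+(t_1^2+2)\sqrt{\tfrac2\pi\,(t_I^{-2}-t_1^{-2})}.
\]
\end{lemma}

\begin{proof}
The last term is 1. Fix $i<I$, and for $k>i$ write $W_k=c_kW_i+\xi_k$, where $c_k\ge1$ and the $\xi_k$ are jointly independent of $W_i$. Put $D=\min_{k>i}(1-c_k-\xi_k)_+$. If $W_i>1$ and all later $W_k\le1$, then $0<W_i-1\le D$. The conditional density of $W_i$ given $W_i>1$ is at most $t_i\phi(t_i)/\Phi(-t_i)$, so the $i$th term is at most this number times $\Ex D$.

On the event $W_i\le1$, we have $W_i-W_k\ge1-c_k-\xi_k$. Hence $\Phi(t_i)\,\Ex D\le\Ex(W_i-\max_{k>i}W_k)_+$. By the Mills ratio inequality,
\[
\frac{t\phi(t)}{\Phi(-t)\Phi(t)}=\frac{t\phi(t)}{\Phi(-t)}+\frac{t\phi(t)}{\Phi(t)}\le t^2+2 .
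\]
As $t_i\le t_1$, the $i$th term is at most $(t_1^2+2)\,\Ex(W_i-\max_{k>i}W_k)_+$. These positive parts telescope to $\max_iW_i-W_I$. Finally, $\norm{u_k-u_i}^2\le t_k^{-2}-t_i^{-2}$, so the Sudakov--Fernique inequality gives
\[
\Ex\max_iW_i\le\Ex\max_iB(t_i^{-2})\le\sqrt{\tfrac2\pi\,(t_I^{-2}-t_1^{-2})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sqrt}]
By Lemma~\ref{Lem:decouple} we may work with $\Sh^0$. For $j\in\cN$, let $P_j$ be the value of $\min\{1,2G(t^0)\}$ at the point where $j$ first enters the decoupled path, with $P_j=1$ if it never enters. Given $y$, the $P_j$ are independent, and $\Pr(P_j\le x\mid y)\le x$ by \eqref{eq:ever}. We may therefore couple them with independent uniform variables $U_j\le P_j$. Every noise feature in an admissible model of size $s$ satisfies
\begin{equation}\label{eq:comply}
U_j\le P_j<2qs/p .
\end{equation}

\emph{Upper bound.} Let $N(x)=\#\{j:U_j\le x\}$. On the event $|\Sh^0|>1/q$, which requires $p\ge2$, \eqref{eq:comply} bounds the proportion of noise features by $2q\sup_{x\ge2/p}N(x)/(px)$. The process $N(x)/(px)$ is a reverse martingale on $[2/p,1]$, with mean at most 1 and variance at most $1/2$, and it is nonincreasing for $x>1$. By Doob's $L^2$ inequality, this event contributes at most $2q(1+\sqrt2)<5q$.

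On the event $|\Sh^0|\le1/q$, use \eqref{eq:last} with $d_i\le1/q$. The $E_i$ are disjoint, so by \eqref{eq:ever} the indices with $t_i>t_+$ contribute at most $2G(t_+)=2q/p$ in total. The others satisfy $t_-\le t_i\le t_+$, since $pG(t_i)\le qd_i\le\min(1,qp)$. Relabel these indices and discard the conditions in $E_i$ that involve any other index. By symmetry, the $i$th of them contributes at most
\[
\frac{G(t_i)}{d_i}\,\Pr(W_k\le1\text{ for all }k>i\mid W_i>1),\qquad\text{where }\frac{G(t_i)}{d_i}\le\frac qp .
\]
By Lemmas~\ref{Lem:path} and~\ref{Lem:exit}, their total is at most
\[
\frac qp\left\{1+\frac{t_+^2+2}{t_+t_-}\sqrt{\tfrac2\pi\,(t_+^2-t_-^2)}\right\}.
\]
Since $G(t)e^{t^2/2}$ is decreasing, $t_+^2-t_-^2\le2\log\{G(t_-)/G(t_+)\}\le2\log(1/q)$. Summing over $j$ proves \eqref{eq:upper}. As $p\to\infty$, both $t_+$ and $t_-$ are asymptotic to $\sqrt{2\log p}$.

\emph{The path in design \eqref{eq:ex1}.} Write $y_k=e_k'y$. W.h.p.\ all $y_k$ are positive, and for large $n$ all $\cos\theta_k$ are negative. For $\ell<y_0$, the lasso on $X_\cA$ then has
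\[
b_k=\frac{(y_k-\ell\sqrt n\,w_k)_+}{\sin\theta_k},\qquad b_0=y_0-\ell-\sum_{k=1}^Kb_k\cos\theta_k>0 .
\]
Indeed, these coefficients give $e_0'r^0=\ell$ and $e_k'r^0=\min(y_k,\ell\sqrt nw_k)$. Because $\cos\theta+\sin\theta\tan(\theta/2)=1$, we get $-\ell<v_k'r^0\le\ell$, with equality when $b_k>0$. These are the KKT conditions. Thus
\[
u^0(\ell)=\frac{e_0}{\sqrt n}+\sum_{k=1}^K\min\Big(\frac{y_k}{\sqrt n\ell},\,w_k\Big)e_k+\frac{(I-H)y}{\sqrt n\ell}.
\]
From here on, $t_k$ is as in Section~\ref{Sec:ex1}. Feature $k$ enters at $\ell_k=y_k/(\sqrt nw_k)$, which tends to $M^{K+1-k}$. Put $\ell_{K+1}=1/w_{K+1}$, and let $e_{K+1}$ be the unit vector along $(I-H)y$. As $n\to\infty$ and then $M\to\infty$,
\[
\norm{u^0(\ell_k)-(w_1e_1+\dots+w_ke_k)}\to0,\qquad k=1,\dots,K+1,
\]
in probability. In this limit $pG(t^0(\ell_k))\to q(k+3/2)$, and the scores $W_k=x_j'u^0(\ell_k)$ have the joint law of $B(t_k^{-2})$.

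\emph{Lower bound.} For $k\le K$, let $E_{jk}$ be the event that $|W_k|>1$ and $|W_i|\le1$ for $k<i\le K+1$. Let $C_j$ be the event that, for every $i$, the $i$th smallest of the $P_{j'}$ with $j'\ne j$ exceeds $2q(K+3)i/p$. Given $y$, it is independent of $x_j$, and by Simes' result it has probability at least $1-2q(K+3)$. A model with $i\ge1$ noise features other than $j$ has size at most $(K+3)i$. By \eqref{eq:comply}, no such model is admissible on $C_j$.

On $E_{jk}\cap C_j$, the model just below $\ell_k$ has at least $k+2$ features and is admissible. Below $\ell_k$, the selected features of $\cA$ alone are never enough. By convexity, $j$ is not selected on $[\ell_{K+1},\ell_{k+1}]$, and below $\ell_{K+1}$ even $K+2$ features are not enough. So $\Sh^0=\{0,\dots,k,j\}$. These events are disjoint, and passing to the limit gives
\begin{equation}\label{eq:sum}
F_p(q)\ge\{1-2q(K+3)\}\,\frac{qm}p\sum_{k=1}^K\frac{k+3/2}{k+2}\,\rho_k,
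\end{equation}
where $m=p-K-1$ and $\rho_k=\Pr(|W_i|\le1\text{ for }k<i\le K+1\mid W_k>1)$, with $W_i=B(t_i^{-2})$.

Now let $p\to\infty$, and put $s_k=2\log(k+3/2)$. The normal tail expansion gives $t_i/t_k\to1$ and $t_k^2-t_i^2\to s_i-s_k$. Given $W_k>1$, the overshoot $t_k^2(W_k-1)$ converges in law to a standard exponential. Independently, the variables $t_k^2(W_i-W_k)$ for $i>k$ converge jointly to $B(s_i)-B(s_k)$. Hence
\begin{equation}\label{eq:rho}
\rho_k\to\Ex(1-e^{-D_k}),\qquad D_k=\Big\{B(s_k)-\max_{k<i\le K+1}B(s_i)\Big\}_+ .
\end{equation}

Take $L=\log(1/q)$, $K=\lfloor1/(qL)\rfloor$ and $k_0=\lceil L^4\rceil$, and keep only the terms with $k\ge k_0$. Let $\omega$ be the largest oscillation of $B$ over the intervals $[s_k,s_{k+1}]$, $k_0\le k\le K$. Then $D_k\le\omega$, and $\Ex\omega^4=O(\sum_{k\ge k_0}k^{-2})=O(L^{-4})$. Let
\[
T=\sup_{s_{k_0}\le s\le s_{K+1}}B(s)-B(s_{K+1}).
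\]
This is distributed as the absolute value of a centered normal variable with variance $s_{K+1}-s_{k_0}=2L-O(\log L)$. By telescoping, $T-\omega\le\sum_{k\ge k_0}D_k\le T$. Since $1-e^{-x}\ge x-x^2/2$,
\[
\sum_{k=k_0}^K\Ex(1-e^{-D_k})\ge\Ex T-\Ex\omega-\tfrac12\Ex(\omega T)=2\sqrt{L/\pi}-o(1).
\]
The other factors multiplying $q$ in \eqref{eq:sum} are $1-O(1/L)$ in the limit. This proves \eqref{eq:lower}.

\emph{The level $q=0.1$.} Take $K=1$. Below $\ell_1$, a model with $v$ noise features is admissible exactly when $pG(t^0)<0.1(v+2)$, and $pG(t^0(\ell_1))\to0.25$. Let $\ell'$ and $\ell''$ be the points at which $pG(t^0)$ equals $0.3$ and $0.4$. If a noise feature is selected at $\ell_1$ or $\ell'$, there is an admissible point with $pG(t^0)>0.2$, so $\Sh^0$ has $v\ge1$. If two are selected at $\ell''$, there is one with $pG(t^0)>0.3$, so $v\ge2$. In the same limits as above, the two counts are Poisson with means $0.3+0.25\rho$ and $0.4$. As in \eqref{eq:rho}, with $\nu^2=2\log1.2$,
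\[
\rho=\Ex\{1-e^{-B(\nu^2)_+}\}=\tfrac12-1.2\,\Phi(-\nu)>0.172 .
\]
The proportion of noise features is $v/(v+2)$, so its limiting mean is at least
\[
\tfrac13(1-e^{-0.343})+\tfrac16(1-1.4e^{-0.4})>0.107.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:log}]
\emph{Upper bound.} Assume $m\ge1$. For a given lasso path, let
\[
C(\lam)=\Big\{x:\sup_{\lam'\ge\lam}|x'u(\lam')|\le1\Big\},
\]
and let $\pi(\lam)$ be the standard normal measure of its complement. The supremum is continuous in $\lam$ and homogeneous in $x$, so it equals 1 with probability zero. Hence $\pi$ is continuous and nonincreasing, with $\pi(\infty)=0$.

Condition on $y$ and reveal the noise features one at a time, as follows. At stage $k$, compute the path that uses $X_\cA$ and the $k$ revealed columns. Decrease $\lam$ until an unrevealed column leaves $C(\lam)$, at $\lam_{k+1}$ say, and reveal that column. By the KKT conditions and uniqueness, the stage $k$ path agrees with the full path for $\lam\ge\lam_{k+1}$. Put $\lam_0=\infty$ and $Q_k=\pi(\lam_k)$.

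We claim that at stage $k$, given what has been revealed, the other columns are independent standard normal vectors conditioned to lie in $C(\lam_k)$. This holds for $k=0$. If it holds at stage $k$, then by continuity the values of $\pi$ at which these columns leave the stage $k$ sets are independent and uniform on $[Q_k,1]$. Here a column that never leaves is assigned an independent uniform value on $[\pi(0+),1]$. The smallest value is $Q_{k+1}$. Revealing the column that attains it tells us only that the others lie in $C(\lam_{k+1})$, up to a null set, which proves the claim at stage $k+1$. If no column leaves, we stop and complete the sequence with the ordered assigned values. In either case $Q_1,\dots,Q_m$ have the law of uniform order statistics.

Suppose that an admissible model contains $v\ge1$ noise features. Applying \eqref{eq:ever} to the realized path,
\[
Q_v\le\pi(\lam)\le2G(t(\lam))\le2G(\sqrt n\lam/\hat\sigma)<2q|\cS|/p .
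\]
We finish as in \citet{Su2018a}. The variable $U=\min_kmQ_k/k$ is uniform, and $v/|\cS|\le\min(1,2q/U)$ for every admissible model. Taking expectations gives \eqref{eq:finite}.

\emph{The path in design \eqref{eq:ex2}.} Fix $q$, $K$ and $m$, and let $n\to\infty$. We work on a fixed interval $[\ell_-,\ell_+]$, with $\ell_->0$, $G(\ell_-)>q$ and $\ell_+$ arbitrarily large. Write $z_k=e_k'z(\ell)$. By Lemma~\ref{Lem:approx}, $z_0=n^{1/4}+o_P(1)$, $f'z=\sqrt n+o_P(1)$, and $z_k=o_P(1)$ for $k\ge1$. Let $\kappa$ be the smallest number, not less than $\ell\tan(\delta/2)$, for which
\[
b_0=z_0-\frac{\ell-\kappa\sin\delta}{\cos\delta}-\cot\delta\sum_{k=1}^K(z_k-\kappa)_+\ \ge0 .
\]
This expression is strictly increasing in $\kappa$, so $\kappa$ is continuous in $\ell$. Also $\kappa=o_P(1)$. W.h.p.\ the lasso coefficients in $\cA$ are this $b_0$, together with $b_*=0$ and $b_k=(z_k-\kappa)_+/\sin\delta$.

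To verify this, note that these coefficients give $e_k'r=\min(z_k,\kappa)$ and $e_0'r=(\ell-\kappa\sin\delta)/\cos\delta$. So $v_k'r=\ell-o_P(1)$ and $v_k'r\le\ell$ for $0\le k\le K$, with equality when $b_k>0$. Moreover $v_*'r=-e_0'r\cos\delta+f'z\sin\delta$ lies in $(-\ell,\ell)$, because $0<f'z\sin\delta=o_P(1)$. The KKT conditions therefore hold.

The same formula with $z=y$ selects only $x_0$, since $e_k'\varepsilon=O_P(n^{-2})$. Hence $r^0=\ell e_0+\sqrt nf+O_P(n^{-3/2})$. By Lemma~\ref{Lem:approx},
\[
\hat\sigma=1+o_P(1),\qquad b_j=\soft\{\zeta_j+O_P(n^{-1/2}),\ell\},
\]
where the $\zeta_j=x_j'f$ are independent standard normal variables. Since $t$ is monotone and $t(\ell_-)\to\ell_-$, w.h.p.\ nothing below $\ell_-$ is admissible.

Suppose that $j$ is the only noise feature selected, and put $\Delta=|\zeta_j|-\ell$. For $k\ge1$,
\[
z_k=|b_j|\gamma_k/\sqrt n+O_P(n^{-2}),\qquad|b_j|=\Delta+O_P(n^{-1/2}),
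\]
where the $\gamma_k=-\mathrm{sign}(\zeta_j)\,x_j'e_k$ are independent standard normal variables, independent of the $\zeta$'s. Let $D\sim\mathrm{Bin}(K,1/2)$ be the number of positive $\gamma_k$. The following statements hold w.h.p.
\begin{enumerate}
\item[(i)] For $n^{-3/8}\le\Delta\le2n^{-3/8}$, the $z_k$ are of order $n^{-7/8}$. Then $\cot\delta\sum_k(z_k)_+=O_P(n^{1/8})$ is negligible compared with $z_0$, so $\kappa=\ell\tan(\delta/2)=O(1/n)$. The model has size $D+2$.
\item[(ii)] For $\Delta\ge n^{-1/8}$, the gaps between the $z_k$ are at least of order $n^{-5/8}$, whereas $b_0\ge0$ gives $\sum_k(z_k-\kappa)_+=O(n^{-3/4})$. At most one copy is selected, and the size is at most 3.
\item[(iii)] For $\Delta\ge n^{-3/8}$, the $z_k$ are distinct. At any knot only one copy and $x_0$ can change status, so the size changes by at most 2.
\end{enumerate}

\emph{Lower bound.} Put $P_j=G(|\zeta_j|)$. For $j\in\cN$ and $4\le s\le K$, consider the event that
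\[
q(s-1)<pP_j<qs,\qquad D\ge s,
\]
and that, for every $i$, the $i$th smallest of the other $P_{j'}$ exceeds $q(K+4)i/p$. These events are disjoint, and they involve only variables whose joint law does not depend on $n$. By Simes' result, each has probability at least $(q/p)\Pr(D\ge s)\{1-q(K+4)\}$.

On this event $j$ is w.h.p.\ the first noise feature to enter. A model with $i\ge1$ other noise features has size at most $(K+4)i$, so w.h.p.\ no such model is admissible. For $0\le\Delta\le2n^{-1/8}$, a model is w.h.p.\ admissible exactly when its size is at least $s$. By (i) an admissible model occurs, and by (ii) none occurs once $\Delta\ge n^{-1/8}$. The last one contains $j$ and is followed by a model of size at most $s-1$, so by (iii) its own size is at most $s+1$. Consequently
\[
\liminf_{n\to\infty}\mFDR\ge\frac{qm}p\,\{1-q(K+4)\}\;\Ex\sum_{s=4}^D\frac1{s+1}.
\]
The expectation is $\log K-O(1)$. Taking $K=\lfloor1/\{q\log(1/q)\}\rfloor$ and $m=K^2$ gives $\{1-o(1)\}\,q\log(1/q)$.
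\end{proof}

\end{document}
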